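# The Price of Fault-Tolerant Cluster Assignment: Sharp Sparsity Bounds

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how many edges an oriented network of $n$ identical agents needs if its $k$ symmetry-induced clusters must neither split nor merge when any $s$ agents fail. For clusters of equal size $r$ and fixed $t=\lfloor s/r\rfloor$, the answer is $r^2(c_tk+O_t(1))$, where $c_t$ is an explicit rational number whose form depends on the parity of $t$. For arbitrary sizes, the answer is $(1/4+o(1))sn$ whenever the largest cluster is $o(s)$ and $s=o(n)$. For equal sizes with only $m=o(k)$ clusters guaranteed to survive, the cost doubles from about $n^2/4$ to about $n^2/2$ as $m$ falls below the order $\sqrt{k\ln k}$.

## 1 Introduction

Cluster agreement asks a multi-agent system (MAS) to settle into groups, each with its own common output. When the agents are identical, the groups can be encoded in the interaction graph, through equitable partitions [5] or through symmetries [3, 6, 7]. Sharf and Zelazo [1, 2] took the second route and built sparse oriented graphs whose automorphism groups have orbits of prescribed sizes.

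The paper [1] also introduced *$s$-robust* graphs, in which the orbits left after at most $s$ failures are exactly the surviving parts of the clusters. Its sparsity bounds for these graphs do not depend on $s$, and [1, Theorem 4] states that a design based on a path tolerates any number of failures. That design does keep every cluster together. However, the loss of a whole cluster can create new symmetries that merge other clusters, so the theorem fails as stated (Remark 1). This raises the question of what each additional tolerated failure costs.

Our main result answers it, up to an additive term independent of $k$, for $k$ clusters of equal size $r$. For fixed $t=\lfloor s/r\rfloor$, the minimum number of edges is $r^2(c_tk+O_t(1))$, where $c_0=c_1=1$ and

$$
c_t=\frac{t(3t+10)}{4(3t+2)}\quad(t\ge2\text{ even}),\qquad c_t=\frac{(t+1)(t+7)}{4(t+5)}\quad(t\ge3\text{ odd}).\tag{1}
$$

We also find the asymptotic cost for unequal clusters when $\max_i r_i\ll s\ll n$. For equal clusters, we locate a transition close to total robustness.

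The nearest earlier results concern undirected graphs. Erdős and Rényi [8] measured asymmetry by the number of edge changes needed to create an automorphism, and Shelah [9] studied the fewest edges for a prescribed asymmetry. Related notions appear in [10, 11]. Jajcayová and Pastorek [12] study the asymmetric depth, which is defined through isomorphisms between induced subgraphs. They bound it by $(n-1)/2$ and by roughly twice the average degree, and leave open whether their sparse bound is attained. The device of making two nodes interchangeable, and the averaging in Theorem 3, follow [8, 12]. The oriented problem differs because two adjacent nodes can never be swapped, and our optimal designs exploit this by using many cliques.

Section 2 recalls the model and reduces the problem to the quotient graph. Section 3 proves the bounds, Section 4 gives a numerical example, and Section 5 concludes.

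**Notations.** All graphs are *oriented*: there are no loops, and two nodes are joined by at most one directed edge. Degrees, neighbors, paths, cycles, cliques and connectivity refer to the underlying undirected graph, while automorphisms preserve orientations. For a set $X$ of nodes, $\partial X$ is the set of nodes outside $X$ with a neighbor in $X$. A *transitive tournament* is an ordered clique whose edges all point from earlier to later nodes. Its only automorphism is the identity.

A *block graph* is a connected graph in which the nodes of every cycle form a clique. Any two of its nodes are joined by a unique induced path. Every automorphism fixes a node or preserves a maximal clique, as it preserves the center of the block-cutpoint tree [16]. Hence, if all cliques are transitive tournaments, every automorphism fixes a node.

## 2 Symmetries Under Agent Failures

### 2.1 Diffusive Networks and Robust Graphs

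Identical agents with inputs $u_i$ and outputs $y_i$ sit on the nodes of a graph $\mathcal G=(\mathbb V,\mathbb E)$, and identical controllers with inputs $\zeta_e$ and outputs $\mu_e$ sit on its edges. They are coupled through the incidence matrix $\mathcal E$ by $\zeta=\mathcal E^Ty$ and $u=-\mathcal E\mu$. Under the passivity assumptions of [3, 4], the network converges, and agents in one orbit of $\mathrm{Aut}(\mathcal G)$ have the same steady-state output [3]. A failure that merges two orbits therefore merges two clusters. Our results concern the following graph-theoretic notion.

**Definition 1** ([1]). A connected graph $\mathcal G$ with orbits $V_1,\dots,V_k$ of sizes $r_1,\dots,r_k$ is *$s$-robustly OS$(r_1,\dots,r_k)$* if, whenever $|S|\le s$, the orbits of $\mathrm{Aut}(\mathcal G-S)$ are the non-empty sets $V_i\setminus S$. It is *totally robust* if this holds for $s=n=\sum_i r_i$.

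We assume $k\ge2$ and $s\ge1$ throughout.

A node $z\notin X$ *separates* $X$ unless the members of $X$ are all in-neighbors, all out-neighbors, or all non-neighbors of $z$. For non-adjacent $x,y$, let $\mathrm{com}(x,y)$ count their common neighbors, and let $\mathrm{agr}(x,y)$ count their common in-neighbors and common out-neighbors. The number of nodes separating $\{x,y\}$ is

$$
\mathrm{sep}(x,y)=\deg x+\deg y-\mathrm{com}(x,y)-\mathrm{agr}(x,y).\tag{2}
$$

Once these nodes are deleted, swapping $x$ and $y$ is an automorphism.

### 2.2 Reduction to the Quotient Graph

**Definition 2.** A connected graph $\mathcal Q$ is *$t$-rigid* if $\mathcal Q-S$ has no non-trivial automorphism whenever $|S|\le t$. The least number of edges of a $t$-rigid graph on $k$ nodes is denoted by $e_t(k)$.

In a $t$-rigid graph, every non-adjacent pair has $\mathrm{sep}(x,y)>t$. A *blow-up* of $\mathcal Q$ replaces each node $i$ by an edgeless set $V_i$, and each edge $i\to j$ by all edges from $V_i$ to $V_j$. Part (i) below refines [1, Proposition 2].

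**Proposition 1.**

(i) Every $s$-robustly OS$(r_1,\dots,r_k)$ graph is a blow-up of a connected graph $\mathcal Q$ on $k$ nodes, with the orbits as the sets $V_i$.

(ii) If all $r_i=r$, such a blow-up is $s$-robustly OS$(r,\dots,r)$ if and only if $\mathcal Q$ is $\lfloor s/r\rfloor$-rigid.

(iii) For any sizes, it is totally robust with orbits $V_i$ if and only if $\mathcal Q$ is a transitive tournament. It then has $\sum_{i<j}r_ir_j$ edges.

*Proof.* Let $x,y$ lie in one cluster and let $z$ be a third node. Then $x,y$ have equal in-degrees and equal out-degrees, both in $\mathcal G$ and in $\mathcal G-z$, so $z$ does not separate them. If $z\to x$ were an edge inside a cluster, $z$ would therefore point to the rest of that cluster. By symmetry so would $x$, giving $x\to z$, which is impossible. This proves (i).

Now delete some agents, and let $\mathcal Q'$ be the subgraph of $\mathcal Q$ induced by the surviving clusters. Suppose $\mathcal Q'$ has no non-trivial automorphism. Then the surviving clusters are exactly the classes of agents with identical in- and out-neighborhoods. Any automorphism permutes these classes and induces an automorphism of $\mathcal Q'$, so it preserves each class. All permutations within a class are automorphisms, so the classes are the orbits.

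Conversely, if the surviving clusters have equal sizes, every automorphism of $\mathcal Q'$ lifts. Deleting whole clusters now gives (ii). For (iii), keeping one agent from each of two or three clusters excludes non-adjacent pairs and directed triangles from $\mathcal Q$. On the other hand, all induced subgraphs of a transitive tournament are transitive tournaments. ∎

**Remark 1.** The design in [1, Algorithm 2] blows up a directed path. For the path $1\to2\to3$, the failure of $V_2$ leaves an edgeless graph, in which $V_1\cup V_3$ is one orbit. The proof of [1, Theorem 4] is valid when $s<\min_i r_i$, since no cluster can then disappear.

## 3 Fault-Tolerant Cluster Assignment

**Problem 1.** Determine the least number $E_s(r_1,\dots,r_k)$ of edges in an $s$-robustly OS$(r_1,\dots,r_k)$ graph.

By Proposition 1,

$$
E_s(r,\dots,r)=r^2\,e_{\lfloor s/r\rfloor}(k).\tag{3}
$$

### 3.1 Sparsity Bounds and Construction for Few Lost Clusters

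Fix $t$ and put $d=\lceil (t+1)/2\rceil$. For $t\ge3$, formula (1) reads

$$
2c_t=d+1-\frac{2}{d+2}\quad(t=2d-1),\qquad 2c_t=d+\frac{d-2}{3d-2}\quad(t=2d-2).\tag{4}
$$

A node is *low* if its degree is at most $d$, and *high* otherwise.

**Theorem 1.** For every fixed $t\ge0$, a $t$-rigid graph on $k$ nodes has at least $c_tk-O_t(1)$ edges.

*Proof.* For $t\le2$ this follows from connectivity, so let $t\ge3$. Let $L$ be the set of low nodes. We first show that almost every clique in $L$ has many neighbors, and then treat the two parities separately.

Call a non-empty clique $X\subseteq L$ *thin* if $|\partial X|<d$. Two isomorphic thin cliques must intersect or be joined by an edge. Otherwise, deleting their at most $2d-2\le t$ neighbors would leave two isomorphic components. Cliques in $L$ have $O_t(1)$ isomorphism types, and each of them intersects or is joined to $O_t(1)$ others. Thus there are $O_t(1)$ thin cliques. In particular, all but $O_t(1)$ low nodes have degree exactly $d$.

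*The case $t=2d-1$.* By (2), non-adjacent low nodes have no common neighbor. Hence the components $K$ of the subgraph induced by $L$ are cliques, and the sets $K\cup\partial K$ are pairwise disjoint. Put $\omega(v)=d+1-\deg v$, so that $\omega\le0$ on high nodes. We claim that if $K$ contains no thin clique, then

$$
\sum_{v\in K\cup\partial K}\omega(v)\le\min\{|K|,2\}.\tag{5}
$$

As $\omega=1$ on $K$, we may assume $h=|K|\ge3$. Call $y\in\partial K$ *partial* if its number $j_y$ of neighbors in $K$ is less than $h$. For any $x\in K$ not adjacent to $y$, the inequality $\mathrm{sep}(x,y)\ge2d$ gives

$$
-\omega(y)\ge j_y-1+\mathrm{agr}(x,y).
$$

Call a node of $K$ *inner* if it has both an in-neighbor and an out-neighbor in $K$. There are at least $h-2$ inner nodes. If $j_y\ge2$, then $-\omega(y)\ge j_y/2$. If $j_y=1$ and the neighbor of $y$ is inner, we can choose $x$ with $\mathrm{agr}(x,y)\ge1$, so $-\omega(y)\ge1$.

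All nodes of $K$ have the same number $b$ of partial neighbors, and $\partial K$ has $d-h+1-b$ non-partial nodes. Since $|\partial K|\ge d$, there are at least $h-1+b$ partial nodes, and so $b\ge1$.

- If $b=1$, exactly $h$ edges join $K$ to at least $h$ partial nodes. Every partial $y$ then has $j_y=1$, and $-\sum_{\partial K}\omega\ge h-2$.
- If $b\ge2$, each edge between an inner node and a partial node contributes at least $1/2$. So $-\sum_{\partial K}\omega\ge b(h-2)/2\ge h-2$.

This proves (5). Since $|\partial K|\ge d$, the right side of (5) is at most $\frac{2}{d+2}|K\cup\partial K|$. Summing gives $\sum_v\omega(v)\le\frac{2k}{d+2}+O_t(1)$, which is the required bound by (4).

*The case $t=2d-2$.* Now (2) gives $\mathrm{com}(x,y)\le1$ and $\mathrm{agr}(x,y)=0$ for non-adjacent low $x,y$. In particular, the low in-neighbors of any node form a clique, and so do its low out-neighbors.

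Consider the maximal cliques of the subgraph induced by $L$. Two of them share at most one node, because $\mathrm{com}\le1$. Suppose $B$ and $B'$ share a node $z$, which we call a *joint*. No edge joins $B\setminus\{z\}$ to $B'\setminus\{z\}$, since the resulting triangle would lie in a maximal clique sharing two nodes with each of $B,B'$. As $\mathrm{agr}=0$, the node $z$ is the source of one of $B,B'$ and the sink of the other. So a joint lies in exactly two maximal cliques, and a maximal clique has at most two joints.

Let $\mathcal B$ be the family of maximal cliques $B$ whose set $I_B$ of non-joints is non-empty. Let $P$ be the set of low nodes in no member of $\mathcal B$. A node of $P$ lies in two maximal cliques of size two, so it has exactly two low neighbors. As thin cliques are few, the following hold with $O_t(1)$ exceptions:

- Each $B\in\mathcal B$ has at most $d$ nodes.
- Each $\partial I_B$ contains at least $d-2$ high nodes, since its low nodes are joints of $B$.
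- Each node of $P$ has $d-2$ high neighbors.

For a high node $z$, give weight $1$ to each pair $(z,B)$ with $z\in\partial I_B$, and weight $1/2$ to each pair $(z,x)$ with $x\in P$ adjacent to $z$. A clique in $L$ either meets one set $I_B$ and misses $P$, or meets no $I_B$ and contains at most two nodes of $P$. The low neighbors of $z$ are covered by two cliques, so $z$ carries weight at most $2$. Using $|L|\le d|\mathcal B|+|P|+O_t(1)$, we get

$$
2(k-|L|)\ge(d-2)\Big(|\mathcal B|+\frac{|P|}{2}\Big)-O_t(1)\ge\frac{d-2}{d}|L|-O_t(1).
$$

Hence at least $\frac{d-2}{3d-2}k-O_t(1)$ nodes are high, and (4) completes the proof. ∎

The proof suggests what an optimal graph looks like locally. For $t\ge3$, we describe this by two small block graphs $U^+,U^-$, each with an *entry* and an *exit* node, and a list $\Gamma$ of edges between them, with repetitions. A bar marks the copy in $U^-$ of a node of $U^+$.

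**Pattern for $t=2d-1$.** The graph $U^+$ consists of a transitive tournament on $x_1,x_2,y_1,\dots,y_{d-2}$, in this order, an entry $a$ with $a\to x_1$, and an exit $b$ with $x_2\to b$. The graph $U^-$ is a copy with all edges reversed, with entry $\bar b$ and exit $\bar a$. The list $\Gamma$ contains each $y_j\to\bar y_j$ twice, and each of $b\to\bar b$ and $\bar a\to a$ exactly $d-1$ times.

**Pattern for $t=2d-2$.** The graph $U^+$ consists of transitive tournaments on $x_1,\dots,x_d$ and on $x'_1,\dots,x'_d$, the edge $x_d\to x'_1$, and nodes $z_j$ with $x_j\to z_j$ for $2\le j\le d-1$. Its entry is $x_1$ and its exit is $x'_d$. The graph $U^-$ is an identical copy. For $2\le j\le d-1$, the list $\Gamma$ contains $z_j\to\bar x'_j$ and $\bar z_j\to x'_j$ once, and $z_j\to\bar z_j$ exactly $d-1$ times.

Algorithm 1 assembles copies of these graphs without creating short cycles. It then removes all global symmetry with one tournament of bounded size. Put $N=(t+1)^2+1$ and $g=2(t+3)(N+1)$.

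> **Algorithm 1: Building sparse $t$-rigid graphs**
>
> **Input:** $t\ge3$ and a sufficiently large $k$. **Output:** A graph $\mathcal Q$ on $k$ nodes.
>
> 1. Take an undirected $g|\Gamma|$-regular bipartite graph $H$ of girth greater than $g$, depending only on $t$, with sides $H^+,H^-$ and $|H|$ nodes. Split its edges into perfect matchings $H_{j,\gamma}$, for $j\in\mathbb Z_g$ and $\gamma\in\Gamma$.
> 2. Let $\lambda$ be the largest integer with $|H|(\lambda|U^+|+2)\le k$. For each $\rho\in H^\pm$ and each *layer* $1\le i\le\lambda$, create a copy $U(\rho,i)$ of $U^\pm$. Also create single nodes $U(\rho,0)$ and $U(\rho,\lambda+1)$, called *terminals*.
> 3. For $0\le i\le\lambda$, add an edge from the exit of $U(\rho,i)$ to the entry of $U(\rho,i+1)$. A terminal is its own entry and exit.
> 4. For $1\le i\le\lambda$, $\gamma\in\Gamma$ and $\{\rho,\rho'\}\in H_{i\bmod g,\gamma}$, add a copy of $\gamma$ between $U(\rho,i)$ and $U(\rho',i)$. Call the graph built so far $\mathcal Q_0$.
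> 5. Add new nodes until there are $k$. Place a transitive tournament on the set $T$ of new nodes and terminals.

Regular graphs of any degree and arbitrarily large girth exist [13]. A bipartite double cover gives $H$, and König's edge-coloring theorem gives the matchings. We call the sets $U(\rho,i)$, including the terminals, *units*. The units with a given $\rho$ form a *rail*, and the edges of step 4 are *cross edges*.

**Theorem 2.** For fixed $t\ge3$ and all sufficiently large $k$, Algorithm 1 outputs a $t$-rigid graph with $c_tk+O_t(1)$ edges.

*Proof.* The output is connected, and $2g<|T|=O_t(1)$. Outside $T$, the nodes named with the letter $x$ have degree $d$, and all others have degree $d+1$. The low fraction is $2/(d+2)$ in the odd pattern, and the high fraction is $(d-2)/(3d-2)$ in the even pattern. The edge count follows from (4).

We next record three properties of $\mathcal Q_0$.

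**(A)** *A cycle meeting at most $g$ units lies in one unit, so its nodes form a clique. All cliques are transitive tournaments.*

Contract every unit, and suppose a cycle of length at most $g$ remains. It stays within $g$ consecutive layers, so its cross edges come from distinct edges of $H$. It has a cross edge, because the rails contract to paths. Its cross edges therefore give a closed trail of length at most $g$ in $H$, contradicting the girth. Both assertions follow.

**(B)** *No node outside $T$ has a neighborhood that is a clique.*

Each such node has degree at least two and lies on an edge contained in no triangle.

**(C)** *Non-adjacent nodes $v,v'\notin T$ have $\mathrm{sep}(v,v')>t$.*

By (A), $\mathrm{com}(v,v')\le1$. In the odd pattern, two high nodes thus have $\mathrm{sep}\ge2d$. Inspection shows that every induced two-edge path with one low end is a directed path, and that its other end is high or a terminal. So pairs containing a low node also have $\mathrm{sep}\ge2d$.

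In the even pattern, pairs containing a high node have $\mathrm{sep}\ge2d-1$, so it suffices to show $\mathrm{agr}=0$ for low pairs. Each high node has one low in-neighbor and one low out-neighbor. An edge between low nodes of different tournaments is the only outgoing edge of its start and the only incoming edge of its end. This proves (C).

Now let $|S|\le t$, and let $\pi$ be an automorphism of $\mathcal Q-S$. The set $T\setminus S$ consists of the nodes of degree greater than $d+1$ and is a transitive tournament, so it is fixed pointwise. Thus $\pi$ is an automorphism of $\mathcal Q_0-S$, and we work in $\mathcal Q_0$ from here on. Let $M$ be the set of moved nodes. It contains no terminal. We show in three steps that it is empty.

*Step 1. If $Y\subseteq M$ is connected and meets at most $g/2-1$ units, then $|\partial Y\setminus M|\le t+1$.*

It suffices to show that $\partial Y$ cannot contain two fixed nodes $z,z'$. Suppose it does, and take a shortest path $z,w_1,\dots,w_j,z'$ with $j\ge1$ and all $w_i\in Y$. By (A), the set $Y\cup\pi(Y)\cup\{z,z'\}$ induces a block graph.

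If $z,z'$ are non-adjacent, the path and its image are induced paths with the same ends. They coincide, so $w_1$ is fixed. If $z,z'$ are adjacent, (A) shows that $w_1$ is a common neighbor of theirs, and that their common neighbors form a transitive tournament. Its surviving part is invariant under $\pi$, so again $w_1$ is fixed. Both cases contradict $w_1\in M$.

*Step 2. Every connected subset of $M$ meets fewer than $N$ units.*

Otherwise, among the connected sets $Y\subseteq M$ meeting exactly $N$ units, choose one whose highest layer is as low as possible. Define the *tail* of $U(\rho,i)$ as the union of the units $U(\rho,j)$ with $\max\{0,i-N\}\le j<i$. We construct disjoint connected sets $Z_1,\dots,Z_{t+2}$, each meeting $Y$.

- If $Y$ meets at least $t+2$ rails, choose $t+2$ of them. On each, take the lowest unit met by $Y$ together with its tail.
- Otherwise, $Y$ meets $t+2$ units of a single rail. For each of these, take the unit itself, a unit joined to it by a cross edge, and the tail of the latter. The chosen layers are distinct modulo $g$, so the tails lie on distinct rails.

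Let $Y'$ be the component of $M\cap(Y\cup Z_1\cup\dots\cup Z_{t+2})$ that contains $Y$. It meets at most $N+(t+2)(N+1)=g/2-1$ units. Each $Z_j$ not contained in $Y'$ contains a node of $\partial Y'\setminus M$. By Step 1, some $Z_j$ lies in $M$. Its tail contains no terminal, so that tail is a connected subset of $M$ meeting exactly $N$ units. All of them lie below the highest layer of $Y$, a contradiction.

*Step 3. The set $M$ is empty.*

Let $X$ be a component of $M$, and let $X'=\pi(X)$. By Step 2 and (A), $X$ induces a block graph whose cliques are transitive tournaments. Every automorphism of this graph fixes a node, so $X'\ne X$. Thus $X$ and $X'$ are disjoint and no edge joins them.

Every node of $\partial X\cup\partial X'$ is deleted or fixed, and a fixed one belongs to both sets. Moreover $|\partial X\cap\partial X'|\le1$, since two common nodes would give a cycle through $X$ and $X'$ that contradicts (A).

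We claim that $|\partial X|\ge\deg v$ for every $v\in X$. Grow $X$ from $\{v\}$ by adding one adjacent node at a time. When $w$ is added to the current set $X_0$, the neighbors of $w$ in $X_0\cup\partial X_0$ form a clique by (A). By (B), $w$ has another neighbor, so the boundary does not shrink. This proves the claim, which holds for $X'$ as well.

If $\partial X$ and $\partial X'$ are disjoint, then $|S|\ge2d>t$. Otherwise, let $z$ be their common node. Choose neighbors $v\in X$ and $v'\in X'$ of $z$, with $v'=\pi(v)$ if $z$ is fixed.

- If $z$ is deleted, then $|S|\ge\deg v+\deg v'-1\ge\mathrm{sep}(v,v')$.
- If $z$ is fixed, then $\mathrm{agr}(v,v')\ge1$, so $|S|\ge\deg v+\deg v'-2\ge\mathrm{sep}(v,v')$.

Both cases contradict (C). ∎

**Corollary 1.** For $k$ clusters of size $r$ and fixed $t=\lfloor s/r\rfloor$, we have $E_s(r,\dots,r)=r^2(c_tk+O_t(1))$.

*Proof.* By (3) and Theorems 1 and 2, only the upper bound for $t\le2$ remains. Join two nodes of a six-node transitive tournament by a directed path through all the other nodes. After at most two deletions, the surviving tournament nodes are those of degree at least three, so they are fixed. The parts of the path attached to them are then fixed too. At most one part is detached, and it is a directed path, so it is also fixed. ∎

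**Remark 2.** The additive constant from Algorithm 1 is very large. For moderate $k$, one can instead take all edges $i\to j$ with $0<j-i\le t+1$. After at most $t$ deletions this graph is acyclic and has a directed Hamiltonian path, so it is $t$-rigid. It has fewer than $(t+1)k$ edges, whereas $c_t=t/4+O(1)$.

### 3.2 Many Failures and Unequal Clusters

We now let $s$ grow and allow any cluster sizes. Put $R=\max_i r_i$.

**Theorem 3.** If $s\le n-1$, then $E_s(r_1,\dots,r_k)\ge(s+1)(n-2R)/4$.

*Proof.* By (2), non-adjacent agents in different clusters have degree sum at least $s+1$. An agent $x$ belongs to at least $n-R-\deg x$ and at most $n-\deg x$ such pairs. Let $\delta$ be the average degree. Summing over the pairs and using concavity gives

$$
(s+1)\,n(n-R-\delta)\le2\sum_x(n-\deg x)\deg x\le2n\delta(n-\delta).
$$

If $\delta\le n/2$, this yields $\delta\ge\frac{s+1}{2}(1-2R/n)$. Otherwise $\delta>n/2\ge(s+1)/2$. ∎

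To match this bound, we join large transitive groups by a sparse pattern that records their order. Let $p$ be a prime and $h=p^2+p+1$. Let $\Lambda$ be the $h\times h$ incidence matrix of the projective plane of order $p$.

> **Algorithm 2: Building robust graphs for unequal clusters**
>
> **Input:** Sizes $r_1,\dots,r_k$, a prime $p$ and an integer $q\ge2$. **Output:** A graph on $n$ nodes.
>
> 1. Number the agents $0,\dots,n-1$, cluster by cluster, and put $w=n/(qh)$. Assign a cluster whose first agent is $i$ to *cell* $\lfloor i/w\rfloor$.
> 2. Divide the cells into $q$ *groups* of $h$ consecutive cells.
> 3. Within each group, add all edges from earlier clusters to later clusters.
> 4. Whenever $j-i\in\{1,2\}$ and $\Lambda_{ab}=1$, add all edges from the $a$-th cell of group $i$ to the $b$-th cell of group $j$.

**Theorem 4.** Let $p\ge83$, $R\le n/(qh)$ and $s\le(1-3/\sqrt p)\,2n/q$. Then Algorithm 2 outputs an $s$-robustly OS$(r_1,\dots,r_k)$ graph with at most $(1+9/p)\,n^2/(2q)$ edges.

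*Proof.* Put $W=n/q$, so that $R\le w\le W/p$. A cell has at most $2w$ agents, and a group has between $W-R$ and $W+R$. An agent has at most $8(p+1)w\le8W/p$ neighbors outside its group. All degrees are therefore at most $(1+9/p)W$, which gives the edge count.

We use the standard mixing bound for $\Lambda$ (see [14]). With $J$ the all-ones matrix, $\Lambda\Lambda^T=pI+J$, so $\Lambda-\frac{p+1}{h}J$ has norm $\sqrt p$. An all-zero $\alpha\times\beta$ submatrix thus satisfies $\frac{p+1}{h}\alpha\beta\le\sqrt{p\alpha\beta}$, which forces $\min\{\alpha,\beta\}<h/\sqrt p$.

Delete at most $s$ agents, and call a group *large* if at least $2W/\sqrt p$ of its agents survive. At most one group is not large, since two would require more than $2(W-R-2W/\sqrt p)\ge s$ failures. The survivors of a large group meet at least $h/\sqrt p$ cells. Hence a surviving edge leads from each large group to the next large group. With no failures, all groups are large and connected, so the output is connected.

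Two survivors in one large group have at least $2W/\sqrt p-2R>16W/p$ surviving common neighbors. Two survivors in different groups have at most $16W/p$. Every automorphism therefore permutes the surviving parts of the large groups. Edges between groups point forward and successive large groups are joined, so this permutation is increasing, hence trivial. The survivors of the remaining group, if there is one, form an invariant set as well.

Within a group, the surviving clusters are distinguished by their numbers of out-neighbors in that group. All permutations within a cluster are automorphisms, so the orbits are the surviving clusters. ∎

**Corollary 2.** If $R=o(s)$ and $s=o(n)$, then $E_s(r_1,\dots,r_k)=(1/4+o(1))sn$. If $R=o(s)$ and $s\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$, then $1/4-o(1)\le E_s/(sn)\le3/8+o(1)$.

*Proof.* Theorem 3 gives the lower bounds. Fix a large prime $p$, and apply Theorem 4 with $q=\lfloor\xi\rfloor$, where $\xi=(1-3/\sqrt p)\,2n/s$. Its hypothesis eventually holds, because $n/(qh)\ge s/(2h)$. In the first case $q/\xi\to1$. In the second, $\xi\ge2$ and so $q\ge2\xi/3$. Finally let $p\to\infty$. ∎

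### 3.3 The Transition to Total Robustness

For many equal clusters, total robustness costs about $n^2/2$ edges by Proposition 1, while the bound of Theorem 3 never exceeds $n^2/4$. We now locate the point at which this factor of two is paid. Let $m=k-\lfloor s/r\rfloor$ be the number of clusters guaranteed to survive. By (3), it suffices to study $e_{k-m}(k)$.

**Theorem 5.** Let $k\to\infty$ and $1\le m=o(k)$.

(i) If $m\ge9\sqrt{k\ln k}$, then $e_{k-m}(k)=(1/4+o(1))k^2$.

(ii) If $m=o(\sqrt{k\ln k})$, then $e_{k-m}(k)=(1/2-o(1))k^2$.

*Proof.* (i) Theorem 3 gives the lower bound. For the upper bound, put $\ell=\lceil2\sqrt{k\ln k}\rceil$. Take transitive tournaments $A,B$ of sizes $\lceil k/2\rceil,\lfloor k/2\rfloor$, and add each edge from $A$ to $B$ independently with probability $\ell/k$.

The expected number of pairs of $\ell$-subsets of $A$ and $B$ with no edge between them is at most $k^{2\ell}e^{-\ell^3/k}\le k^{-2\ell}$. By Chernoff's bound, with probability $1-o(1)$ every node has at most $\ell$ neighbors on the other side. Fix an outcome with no such pair and with this degree bound. It is connected and has $(1/4+o(1))k^2$ edges.

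Let $\pi$ be a non-trivial automorphism of an induced subgraph. The graph has no directed cycle, so no edge joins two nodes in one cycle of $\pi$. Hence $\pi$ is a product of swaps between $A$ and $B$. An edge from a moved node of $A$ to a moved node of $B$ would map to an edge from $B$ to $A$, so there is none. Thus fewer than $2\ell$ nodes move.

If $a$ and $b$ are swapped, every fixed node is adjacent to one of them, hence to both. So at most $2\ell$ nodes are fixed. The subgraph has fewer than $4\ell\le m$ nodes, and the graph is $(k-m)$-rigid.

(ii) Take a $(k-m)$-rigid graph, and let $X$ be a non-adjacent pair or a directed triangle. Together with the nodes that fail to separate it, $X$ induces a subgraph with a non-trivial automorphism. So fewer than $m$ nodes outside $X$ fail to separate $X$.

Choose seven nodes independently and uniformly. The probability that some such $X$ contains none of them and is separated by none of them is at most $k^3(m/k)^7=o(1)$. Fix a choice for which this does not happen, and classify the other nodes by their relations to these seven. This partitions the graph into at most $3^7+7$ transitive tournaments.

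Suppose that, along a subsequence, there are $\Omega(k^2)$ non-adjacent pairs. For distinct $u,v$, let $A_{uv}=\{a:u\to a\to v\}$, and let $B_{uv}$ be the set of other nodes adjacent to neither $u$ nor $v$. These sets are disjoint. There are $\Omega(k)$ nodes $b$ whose non-neighbors contain a transitive tournament of size $\Omega(k)$, and each triple in it gives a path $u\to a\to v$. Therefore

$$
\sum_{u,v}|A_{uv}||B_{uv}|\ge\beta k^4
$$

for a constant $\beta>0$.

Let $f_{uv}$ count the edges between $a\in A_{uv}$ and $b\in B_{uv}$. If $a\to b$, then $a$ fails to separate the non-adjacent pair $\{b,v\}$. If $b\to a$, it fails to separate $\{b,u\}$. Hence $\sum_{u,v}f_{uv}\le2k^3m$, and some $u,v$ satisfy

$$
|A_{uv}||B_{uv}|-\frac{\beta k}{4m}f_{uv}\ge\frac{\beta k^2}{2}.
$$

For this pair, both sets have size $\Omega(k)$ and $f_{uv}=O(km)$. Pass to transitive tournaments $A\subseteq A_{uv}$ and $B\subseteq B_{uv}$ of size $\Omega(k)$. After discarding at most half of $B$, each node of $B$ has $O(m)$ neighbors in $A$.

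We finish with the counting argument of [15]. A uniformly random $m$-subset of $A$ avoids the neighbors of a given $b\in B$ with probability at least $(1-O(m/k))^m=k^{-o(1)}$. So some $m$-subset has $k^{1-o(1)}\ge m$ common non-neighbors in $B$. We obtain two transitive tournaments of size $m$ with no edge between them. They can be swapped, contradicting $(k-m)$-rigidity. ∎

## 4 Numerical Example

Consider agents $\dot x=-x+u$, $y=x$, with controllers $\mu=1+\zeta$. The steady state solves $(I+\mathcal E\mathcal E^T)y=-\mathcal E\mathbf 1$. For five singleton clusters on a directed path, it is $\frac15(-3,-1,0,1,3)$. If the middle agent fails, the others converge to $\frac13(-1,1,-1,1)$, so four clusters collapse into two. On a transitive tournament, the $i$-th of any $j$ survivors converges to $(2i-j-1)/(j+1)$, and these values are always distinct.

The table gives the limiting number of edges per agent for singleton clusters as $k\to\infty$.

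| Failures $t$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Optimum $c_t$ | 1 | 5/4 | 11/7 | 9/5 | 21/10 | 7/3 | 34/13 |
| Design of Remark 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |

## 5 Conclusions

Keeping clusters apart under failures has a cost that grows with the number of failures. For equal clusters and a fixed number of lost clusters, we determined this cost up to an additive term independent of $k$. For unequal clusters it is asymptotically $sn/4$ when $\max_i r_i\ll s\ll n$. For equal clusters it doubles when the guaranteed number of surviving clusters falls below the order $\sqrt{k\ln k}$. We have not determined the exact coefficient for general $s$ proportional to $n$, the behavior inside the transition window, or the optimum for unequal clusters whose largest size is not small compared with $s$.
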